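# The optimal law of the iterated logarithm in models of finite Hellinger dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best almost sure rate, with its exact constant, at which a vector parameter can be estimated from i.i.d. observations. The model need not be smooth or have a limit experiment. We assume that it carries a measure which is locally doubling for the Hellinger distance, and that the Hellinger modulus of continuity of the parameter satisfies two-sided growth bounds. The optimal rate is a local minimax bias over Kullback–Leibler neighborhoods of size $(1+o(1))n^{-1}\log\log n$. One estimator attains it at every point of the model, and no estimator improves on it outside a null set. We evaluate optimal constants for elliptical location-scatter families with a jump. For a class of location densities with one jump, maximum likelihood is worse than the optimum by a factor of at least two.

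## 1. Introduction

A law of the iterated logarithm (LIL) for an estimator gives the exact size of the largest errors that recur along a single sequence of observations. He and Wang [12] proved such a law for multivariate M-estimators, including robust estimators of location and scatter. He and Shao [11] sharpened the accompanying Bahadur representation, Arcones [1] treated M-estimators with nonstandard rates, and Schreuder, Brunel and Dalalyan [21] gave finite-sample versions. These results describe given estimators. They do not say which almost sure rate is the best that the model allows.

In smooth models the order $(n^{-1}\log\log n)^{1/2}$ is known to be unavoidable. This goes back to Farrell's work [9] on sequential tests in exponential families. Kirichenko and Grünwald [17] and Duchi and Haque [7] proved time-uniform minimax bounds of this order, up to constant factors.

Densities with jumps or singularities lead to other rates and other limit experiments; see Ibragimov and Has'minskii [15]. The theories of Le Cam [18], Birgé [2], and Donoho and Liu [6] cover such models, but they concern a fixed sample size and lose constants. Exact results based on tests between two hypotheses exist for one-dimensional location problems; see Huber [14], Kester and Kallenberg [16], and, for large deviations in nonregular families, Hayashi [10]. Compton and Valiant [4] show that two-point bounds are not always attainable at a fixed sample size.

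We find the optimal LIL under two metric conditions, (H1) and (H2) below. The first says that the model is locally finite dimensional in the Hellinger distance. The second bounds the growth of the modulus of continuity of the parameter from above and below. The answer comes from robust statistics: it is a local form of Huber's minimax bias [13], computed over Kullback–Leibler neighborhoods of size about $n^{-1}\log\log n$. The lower bound applies to every estimator, almost surely, at almost every fixed parameter value.

For a $d$-dimensional parameter, the bias is determined by a Chernoff information among $d+2$ distributions. In smooth models it reduces to the constant of [12] for the likelihood score. In nonsmooth models maximum likelihood can miss it, and two hypotheses may not suffice to compute it.

Section 2 contains the general theorem, a fixed-sample counterpart, and their proofs. Section 3 evaluates the constant for location and scatter when the density has a jump.

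## 2. Main results

Let $x_1,x_2,\dots$ be i.i.d. with distribution $P_\theta$, $\theta\in\Theta$. The $P_\theta$ are distinct and have densities $p_\theta$ with respect to a $\sigma$-finite measure, which we omit from integrals. Write $p_\theta^n$ for the density of $n$ observations. We give $\Theta$ the Hellinger metric,
$$h^2(\theta,\tau)=\int(\sqrt{p_\theta}-\sqrt{p_\tau})^2 ,$$
and assume that it is separable. We may then take $p_\theta(x)$ jointly measurable. Closed Hellinger balls are denoted by $B(\theta,r)$.

The quantity to be estimated is $g(\theta)\in R^d$, and $\|\cdot\|$ is any norm on $R^d$. An estimator is any sequence of measurable functions $T_n=T_n(x_1,\dots,x_n)$. Put
$$\omega(\theta,r)=\sup_{\tau\in B(\theta,r)}\|g(\tau)-g(\theta)\| .$$
Let $\pi$ be a Borel measure on $\Theta$. Our conditions are that for each $\theta_0$ there exist $r_0>0$ and $D\ge2$ such that, for $\theta\in B(\theta_0,r_0)$ and $0<r\le r_0$,

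**(H1)** $\;0<\pi(B(\theta,2r))\le D\,\pi(B(\theta,r))<\infty$;

**(H2)** $\;0<\omega(\theta,2r)\le D\,\omega(\theta,r)<\infty$ and $\omega(\theta,r/D)\le\frac12\omega(\theta,r)$.

For $E\subset R^d$ let $\operatorname{rad}E=\inf_z\sup_{y\in E}\|y-z\|$, and call a minimizing $z$ a center of $E$. Let $K(Q,P)=\int\log(dQ/dP)\,dQ$, with the value $\infty$ unless $Q\ll P$. Define
$$R(\theta,t)=\sup_{Q:\ K(Q,P_\theta)<t}\ \operatorname{rad}\{g(\tau):K(Q,P_\tau)<t\}, \tag{2.1}$$
where $Q$ ranges over all distributions on the sample space. This is a local minimax bias. Indeed, letting $T(Q)$ be a center of the set in (2.1) shows that
$$\sup_\theta R(\theta,t)=\inf_T\ \sup_\theta\ \sup_{Q:\ K(Q,P_\theta)<t}\|T(Q)-g(\theta)\| .$$

**Theorem 2.1.** (a) *Under* (H1) *there are a sequence $t_n\sim n^{-1}\log\log n$ and an estimator $T_n^*$ such that, for every $\theta$, $P_\theta$-almost surely,*
$$\|T_n^*-g(\theta)\|\le R(\theta,t_n)\quad\text{for all large }n .$$

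(b) *Under* (H1) *and* (H2), *every estimator $T_n$ and every sequence $t_n\sim n^{-1}\log\log n$ satisfy*
$$\limsup_{n\to\infty}\frac{\|T_n-g(\theta)\|}{R(\theta,t_n)}\ge1\quad P_\theta\text{-a.s., for $\pi$-almost every }\theta .$$

The null set in (b) is needed, since a constant estimator is exact at one point. If $R(\theta,\cdot)$ is regularly varying at zero, then $t_n$ can be replaced by $n^{-1}\log\log n$ in the resulting LIL. The estimator $T_n^*$ is a center of $g(U_n)$, for random sets $U_n$ that depend on neither $g$ nor the norm. We make no claim about its computational cost.

To compute $R$, let $S=(\tau_1,\dots,\tau_k)\in\Theta^k$, with repetitions allowed. For positive weights $w_i$ with sum one, put
$$c_w(S)=1-\int\prod_{i=1}^k p_{\tau_i}^{w_i},\qquad c(S)=\sup_w c_w(S),\qquad C(S)=-\log(1-c(S)).$$
For $k=2$, $C$ is the Chernoff information [3]. We show below that
$$R(\theta,t)=\sup\{\operatorname{rad}g(S):S\in\Theta^{d+2},\ \tau_1=\theta,\ C(S)<t\}. \tag{2.2}$$

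**Corollary 2.1.** *Let $\Theta\subset R^p$ be open, and let $h$ induce its usual topology. Suppose that, for some $\beta>0$, the ratio $h^2(\theta,\tau)/|\theta-\tau|^\beta$ is bounded away from $0$ and $\infty$ for distinct $\theta,\tau$ near any given point. Let $g$ have a continuous, nowhere vanishing derivative $\dot g$. Then* (H1) *and* (H2) *hold with Lebesgue measure.*

*Suppose also that the limits*
$$\gamma_{\theta,w}(u)=\lim_{s\downarrow0}s^{-\beta}c_w(\theta+su_1,\dots,\theta+su_{d+2})$$
*exist for all $\theta,w,u$. Put $\gamma_\theta=\sup_w\gamma_{\theta,w}$ and*
$$\rho(\theta)=\sup\{\operatorname{rad}\{\dot g(\theta)u_i\}_i:u_1=0,\ \gamma_\theta(u)\le1\}. \tag{2.3}$$
*Then*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/\beta}\|T_n-g(\theta)\|$$
*is almost surely at least $\rho(\theta)$, for every estimator and almost every $\theta$. For $T_n^*$ it is almost surely at most $\rho(\theta)$, for every $\theta$.*

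We call $\rho(\theta)$ the *optimal constant*. Suppose, for example, that $\sqrt{p_\theta}$ is continuously differentiable in $L^2$, with nonsingular Fisher information $I$. Then $\beta=2$, and local asymptotic normality [22, Theorem 7.2] gives
$$\gamma_{\theta,w}(u)=\tfrac12\sum_i w_i(u_i-\bar u)'I(u_i-\bar u),\qquad \bar u=\sum_i w_iu_i .$$
Thus $\gamma_\theta(u)\le1$ means that the $u_i$ fit in a translate of $\{v:v'Iv\le2\}$. For real $g$ this gives $\rho^2=2\dot gI^{-1}\dot g'$, in agreement with Theorem 2.1 of [12] for the likelihood score.

The next case needs neither a power rate nor a limit.

**Corollary 2.2.** *Let $p_\theta(x)=f(x-\theta)$, where $f$ is any log-concave density on $R^d$, and let $g(\theta)=\theta$. Write $R(t)=R(0,t)$. Then*
$$\limsup_{n\to\infty}\frac{\|T_n-\theta\|}{R(n^{-1}\log\log n)}$$
*is almost surely at least $1$, for every estimator and almost every $\theta$. For $T_n^*$ it is almost surely at most $1$, for every $\theta$.*

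There is also a fixed-sample result, uniform over models. Call a set $r'$-separated if its distinct points are more than $r'$ apart. Say that $\Theta_0$ has *packing exponent* $\alpha$ if, whenever $0<r'\le r$, each $r'$-separated subset of diameter at most $r$ has at most $(2r/r')^\alpha$ points.

**Theorem 2.2.** *Let $\Theta$ have packing exponent $\alpha$, let $g:\Theta\to R^d$ be arbitrary, and let $0<\delta<1$. There is $L_0=L_0(\alpha,d,\delta)$ such that the following hold for $L_0\le L\le n/L_0$.*

(a) *Some estimator satisfies $P_\theta\{\|T_n-g(\theta)\|>R(\theta,(1+\delta)L/n)\}\le e^{-L}$ for all $\theta$.*

(b) *For every estimator, every $\theta$ and every $y<R(\theta,(1-\delta)L/n)$, some $\tau\in B(\theta,\sqrt{2L/n})$ satisfies $P_\tau\{\|T_n-g(\tau)\|>y\}>e^{-L}$.*

We now turn to the proofs. The upper bounds follow the net-and-test method of Le Cam [18] and Birgé [2], with tests that exclude one of several hypotheses. The lower bound in Theorem 2.1 averages such exclusion problems over positions and sample sizes. Two classical tools are needed.

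**Helly's Theorem.** *A family of compact convex sets in $R^d$ has a common point if every $d+1$ of them do.* Applied to balls, this shows that $\operatorname{rad}E$ is the supremum of the radii of the subsets of $E$ with at most $d+1$ points.

**Variance Inequality** (cf. [5], [8]). *If $Z_j$ is a square integrable symmetric function of $x_1,\dots,x_{n_j}$, and $n_{j+1}\ge2n_j$, then for finite sums*
$$\operatorname{Var}\sum_j Z_j\le6\sum_j\operatorname{Var}Z_j . \tag{2.4}$$

Indeed, for $i<j$ the first $n_j$ observations contain $2^{j-i}$ disjoint blocks of length $n_i$. The conditional expectations of $Z_j-EZ_j$ given these blocks have equal norms and are projections on mutually orthogonal subspaces. By Bessel's inequality, the correlation of $Z_i$ and $Z_j$ is at most $2^{-(j-i)/2}$, and (2.4) follows.

Our first lemma concerns the overlap $\Lambda_n(S)=\int\min_i p^n_{\tau_i}$. For fixed $S$ its exponential rate is known to be $C(S)$; see [3] and [19]. We need a bound that is uniform in $S$.

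**Lemma 2.1.** (a) $C(S)=\inf_Q\max_iK(Q,P_{\tau_i})$.

(b) *For $\delta>0$ there is $A=A(k,\delta)$ such that $\Lambda_n(S)\ge\exp\{-(1+\delta)nC(S)-A\}$ whenever $C(S)\le1$.*

*Proof.* Write $p_i=p_{\tau_i}$, $P_i=P_{\tau_i}$, $C=C(S)$ and $E=\{\min_i p_i>0\}$. If $E$ is null, both sides of (a) are infinite. Otherwise,
$$G(w)=-\log\int_E\prod_i p_i^{w_i}$$
is continuous and nonnegative on the closed simplex, smooth in its interior, and has supremum $C$. For interior $w$ let $Q_w$ have density $q_w=e^{G(w)}\prod p_i^{w_i}$. The identity
$$\sum_i w_iK(Q,P_i)=K(Q,Q_w)+G(w)$$
shows that the right side of (a) is at least $C$.

Fix $0<\varepsilon<1/k$, let $w$ maximize $G$ subject to $\min w_i\ge\varepsilon$, and put $K_i=K(Q_w,P_i)$. The derivative of $G$ at $w$ in the direction $v-w$ is $\sum(v_i-w_i)K_i$. Hence
$$\sum_i v_iK_i\le\sum_i w_iK_i=G(w)\le C$$
for every admissible $v$. Taking $v_i=1-(k-1)\varepsilon$ gives $K_i\le C/(1-k\varepsilon)$. Letting $\varepsilon\to0$ proves (a).

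For (b), we may assume $0<C\le1$. Put $Y_i=\log(q_w/p_i)$ and let $e_i$ be the $i$th unit vector. For $|s|\le\varepsilon$,
$$E_{Q_w}e^{sY_i}=\exp\{(1+s)G(w)-G((1+s)w-se_i)\}\le e^{2C}.$$
Since $y^2\le e^y+e^{-y}-2$, we get $E_{Q_w}Y_i^2\le13C/\varepsilon^2$. By Chebyshev's inequality, with $Q_w^n$-probability at least $1/2$,
$$\max_i\sum_{l\le n}Y_i(x_l)\le\frac{nC}{1-k\varepsilon}+\frac{\sqrt{26knC}}{\varepsilon}.$$
For small $\varepsilon$ the right side is at most $(1+\delta)nC$ plus a constant depending on $k,\delta$. Finally, $\Lambda_n(S)=E_{Q_w^n}\exp\{-\max_i\sum_lY_i(x_l)\}$. ∎

Lemma 2.1(a) and Helly's theorem give (2.2). The lemma also shows that deleting points from $S$ cannot increase $c(S)$. For a pair, $c_w$ is concave and nonnegative in $w$, and equals $h^2/2$ at equal weights. Hence $h^2/2\le c\le h^2$ for pairs. It follows that
$$h^2(\tau_i,\tau_j)\le2c(S),\qquad \tfrac12\,\omega(\theta,\sqrt{t/2})\le R(\theta,t)\le\omega(\theta,\sqrt{2t})\quad(0<t\le1). \tag{2.5}$$

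The next lemma lets us discretize the model without losing the constant.

**Lemma 2.2.** *For every $k$ and $0<\delta<1$ there are $A,\eta>0$, depending only on $k$ and $\delta$, with the following properties.*

(a) *For all $S,S'\in\Theta^k$, $\;c(S')\le(1+\delta)c(S)+A\max_ih^2(\tau_i,\tau_i')$.*

(b) *For each $S\in\Theta^k$ there are positive weights $w_i$ and positive measurable functions $\psi_i$ such that $\prod\psi_i^{w_i}=1$ and*
$$E_\theta\psi_i\le1-(1-\delta)c(S)\quad\text{whenever}\quad h^2(\theta,\tau_i)\le\eta^2c(S).$$

*Proof.* Fix a small $\varepsilon>0$, and let $\mathcal W_\varepsilon$ be the set of weights with $\min w_i\ge\varepsilon/k$. By concavity and nonnegativity in $w$,
$$\max_{w\in\mathcal W_\varepsilon}c_w(S)\ge(1-\varepsilon)c(S). \tag{2.6}$$
For $a\in[0,\infty)^k$ put $\Delta_w(a)=\sum w_ia_i-\prod a_i^{w_i}$, so that $c_w(S)=\int\Delta_w(p_1,\dots,p_k)$. We claim that there is $A_\varepsilon$ with
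$$\Delta_w(b)\le(1+\varepsilon)\Delta_w(a)+A_\varepsilon\sum_i(\sqrt{a_i}-\sqrt{b_i})^2 \tag{2.7}$$
for all $a,b$ and all $w\in\mathcal W_\varepsilon$.

Let $\Phi_w(y)=\Delta_w(y_1^2,\dots,y_k^2)$. If the claim fails, then by homogeneity there are $w^{(n)}\in\mathcal W_\varepsilon$ and $y_n,z_n\in[0,\infty)^k$, with $|y_n|+|z_n|=1$, such that
$$\Phi_{w^{(n)}}(z_n)>(1+\varepsilon)\Phi_{w^{(n)}}(y_n)+n|y_n-z_n|^2 .$$
Along a subsequence, $w^{(n)}\to w$, and $y_n,z_n$ have a common limit $y\ne0$ with $\Phi_w(y)=0$. The coordinates of $y$ are therefore equal and positive.

Near $y$, the functions $\Phi=\Phi_{w^{(n)}}$ are nonnegative and have Hessians bounded by a constant $H$. Their gradients vanish at $y$. Evaluating $\Phi$ at $y_n-\nabla\Phi(y_n)/H$ gives $|\nabla\Phi(y_n)|^2\le2H\Phi(y_n)$ for large $n$. Taylor's formula then gives
$$\Phi(z_n)\le(1+\varepsilon)\Phi(y_n)+(H/\varepsilon)|y_n-z_n|^2,$$
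a contradiction. This proves (2.7), and (a) follows from (2.6) and (2.7).

For (b), write $c=c(S)$ and take $w$ attaining the maximum in (2.6). Choose $0<\kappa\le\varepsilon$ with $2kA_\varepsilon\kappa\le\varepsilon$. Put
$$\bar p=\sum_i w_ip_i,\qquad\tilde p_i=(1-\kappa)p_i+\kappa\bar p,\qquad q=\prod_i\tilde p_i^{\,w_i},\qquad\psi_i=q/\tilde p_i,$$
with $\psi_i=1$ where $\bar p=0$. Then $q\le\bar p$, $0<\psi_i\le1/\kappa$ and $\prod\psi_i^{w_i}=1$.

Convexity and (2.5) give $\int(\sqrt{\tilde p_i}-\sqrt{p_i})^2\le2\kappa c$. By (2.7),
$$\tilde c:=\int(\bar p-q)\ge(1-3\varepsilon)c .$$
If $p_i\ge\bar p$ then $\psi_i\le1$, and if $p_i<\bar p$ then $\psi_i\ge q/\bar p$. In both cases $(\psi_i-1)(p_i-\bar p)\le\bar p-q$. Therefore
$$\int\psi_ip_i=\int q+\kappa\int(\psi_i-1)(p_i-\bar p)\le1-(1-\kappa)\tilde c\le1-(1-4\varepsilon)c .$$

Since $q$ lies between the smallest and largest $\tilde p_j$,
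$$(\psi_i-1)^2\tilde p_i=(\sqrt{\psi_i}+1)^2(\sqrt q-\sqrt{\tilde p_i})^2\le\frac4\kappa\sum_j(\sqrt{p_j}-\sqrt{p_i})^2 .$$
As $p_i\le2\tilde p_i$, this yields $\int(\psi_i-1)^2p_i\le16kc/\kappa$. Write $p_\theta-p_i=2\sqrt{p_i}(\sqrt{p_\theta}-\sqrt{p_i})+(\sqrt{p_\theta}-\sqrt{p_i})^2$ and $h=h(\theta,\tau_i)$. The Cauchy–Schwarz inequality gives
$$\int\psi_i(p_\theta-p_i)=\int(\psi_i-1)(p_\theta-p_i)\le8h\sqrt{kc/\kappa}+h^2/\kappa .$$
This is at most $\varepsilon c$ if $h^2\le\eta^2c$ and $\eta$ is small. Take $\varepsilon=\delta/5$. ∎

**Lemma 2.3.** *Let $\Theta_0\subset\Theta$ have packing exponent $\alpha$, and let $\delta>0$. There is $L_0=L_0(\alpha,k,\delta)$ such that, for $L_0\le L\le n/L_0$, some random set $U=U(x_1,\dots,x_n)\subset\Theta_0$ with finitely many possible values satisfies*
$$C(S)<(1+\delta)L/n\quad(S\in U^k),\qquad P_\theta\{\theta\notin U\}\le e^{-L}\quad(\theta\in\Theta_0).$$

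*Proof.* Apply Lemma 2.2 with a small $\varepsilon\le1/3$ in place of $\delta$. Decrease $\eta$ so that $\eta\le1$ and $A\eta^2\le\varepsilon$. Put $s=(1+3\varepsilon)L/n$. Choose a maximal $\eta\sqrt s$-separated net in $\Theta_0$; it is finite. Partition $\Theta_0$ into cells, each within $\eta\sqrt s$ of its net point.

For every $k$-tuple $S$ of net points with $c(S)\ge s$, reject its $i$th member if $\prod_{l\le n}\psi_i(x_l)\ge1$. Since $\prod\psi_i^{w_i}=1$, at least one member is rejected. Let $U$ be the union of the cells whose net points are never rejected. By Lemma 2.2(a), every $S\in U^k$ has $c(S)\le(1+2\varepsilon)s$. This gives the first assertion when $\varepsilon$ and $L/n$ are small.

By Markov's inequality, a given test rejects the net point of the true $\theta$ with probability at most $e^{-(1-\varepsilon)nc(S)}$. By (2.5), at most $k(2^{l+3}/\eta)^{k\alpha}$ tests of this point have $2^ls\le c(S)<2^{l+1}s$. Hence
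$$P_\theta\{\theta\notin U\}\le\sum_{l\ge0}k(2^{l+3}/\eta)^{k\alpha}\exp\{-(1+\varepsilon)2^lL\},$$
which is at most $e^{-L}$ for large $L$. ∎

*Proof of Theorem 2.2.* Take $k=d+2$ and $\Theta_0=\Theta$ in Lemma 2.3. Let $T_n$ be a center of $g(U)$, or zero if that set is empty or unbounded. If $\theta\in U$, Helly's theorem and (2.2) give $\operatorname{rad}g(U)\le R(\theta,(1+\delta)L/n)$. This proves (a).

For (b), choose $S$ as in (2.2) with $C(S)<(1-\delta)L/n$ and $\operatorname{rad}g(S)>y$. No value of $T_n$ is within $y$ of all the $g(\tau_i)$. By Lemma 2.1(b),
$$\sum_iP_{\tau_i}\{\|T_n-g(\tau_i)\|>y\}\ge\Lambda_n(S)\ge e^{-(1-\delta^2)L-A}>ke^{-L}$$
for large $L$. The $\tau_i$ lie in the stated ball by (2.5). ∎

*Proof of Theorem 2.1(a).* Each ball $B(\theta_0,r_0/4)$ has a finite packing exponent. To see this, compare the measure of a ball containing an $r'$-separated set with the measures of the disjoint balls of radius $r'/2$ about its points, using (H1). Finite unions of such balls also have finite exponents. By separability, $\Theta$ is an increasing union of sets $\Theta_i$ with finite exponents.

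Fix $i$, and put $\delta=1/i$ and $n_j=\lceil(1+\delta)^j\rceil$. For large $j$, apply Lemma 2.3 to $\Theta_i$ at time $n_j$, with $k=i+1$ and $L=(1+\delta)\log\log n_j$. Call the resulting set $U_n^{(i)}$ for $n_j\le n<n_{j+1}$.

The failure probabilities $(\log n_j)^{-1-\delta}$ are summable in $j$. We can therefore choose $N_1<N_2<\cdots$ so that
$$\sup_{\theta\in\Theta_i}P_\theta\{\theta\notin U_n^{(i)}\text{ for some }n\ge N_i\}\le2^{-i}.$$
We can also arrange that, for $n\ge N_i$, all $(i+1)$-tuples from $U_n^{(i)}$ have $C(S)<(1+1/i)^4n^{-1}\log\log n$.

For $N_i\le n<N_{i+1}$ put $U_n=U_n^{(i)}$ and $t_n=(1+1/i)^4n^{-1}\log\log n$. By the Borel–Cantelli lemma, $\theta\in U_n$ eventually, $P_\theta$-almost surely, for every $\theta$. Define $T_n^*$ from $g(U_n)$, and conclude as in the proof of Theorem 2.2(a). ∎

*Proof of Theorem 2.1(b).* Put $k=d+2$. Fix $0<\varepsilon<1/4$ and $\theta_0$, and let $V=B(\theta_0,r_0/4)$ and $V'=B(\theta_0,r_0/2)$. Let $\Pi(d\theta,dx)=\pi(d\theta)P_\theta^\infty(dx)$, restricted to $\theta\in V'$. This is a finite measure. For fixed $n_0$ put
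$$\Gamma=\{(\theta,x):\|T_n-g(\theta)\|\le(1-2\varepsilon)R(\theta,t_n)\text{ for all }n\ge n_0\}.$$
The functions $g$ and $c$ are continuous, by (H2) and Lemma 2.2(a). Thus $R(\cdot,t)$ is lower semicontinuous by (2.2), and $\Gamma$ is measurable. Since countably many balls $V$ cover $\Theta$, it suffices to show that $\Gamma\cap\{\theta\in V\}$ is $\Pi$-null.

*Step 1: a hard configuration near every point.* For large $j$ put $s=8^{-j}\log j$ and $r=r_j=\sqrt s$. We find constants $N$ and $\eta$ with the following property. For all large $j$ and all $\theta\in V$, there are an integer $n\in[8^j/4,8^j]$ and balls $B_1,\dots,B_k\subset B(\theta,3Nr)$ of radius $\eta r$ such that
$$\Lambda_n(S)\ge\frac1j,\qquad\operatorname{rad}g(S)>(1-2\varepsilon)\max_iR(\tau_i,t_n) \tag{2.8}$$
for every $S\in B_1\times\dots\times B_k$. The difficulty is that $R(\tau,t)$ may oscillate in both arguments, so the configuration must be nearly extremal for all of its points at once.

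By (H2) and (2.5), there is $A$ depending only on $D$ such that, for each integer $N\ge1$ and large $j$,
$$\omega(\tau,2r)\le2\omega(\theta,5Nr)\le(2N)^AR(\theta,s),\qquad\tau\in B(\theta,3Nr). \tag{2.9}$$
Fix $N$ with $(1+\varepsilon)^N>(2N)^A$. Put $\delta=2^{1/N}-1$, $s_l=(1+\delta)^ls$, and
$$M_l=\sup\{R(\tau,s_l):\tau\in B(\theta,3lr)\},\qquad 0\le l\le N .$$
The $M_l$ are positive and nondecreasing. By (2.5) and (2.9), $M_N\le(2N)^AM_0$. Hence $M_{l+1}\le(1+\varepsilon)M_l$ for some $l<N$.

By (2.2) there is $S^*$, with its first point in $B(\theta,3lr)$, such that
$$C(S^*)<s_l,\qquad\operatorname{rad}g(S^*)>(1-\varepsilon/2)M_l .$$
Its points are within $2r$ of each other. Let $B_i$ be the balls of radius $\eta r$ about them, where $\eta\le1$. These lie in $B(\theta,3(l+1)r)$.

Now use (2.9), the second part of (H2), and Lemma 2.2(a). They allow us to choose $\eta$, independently of $\theta$ and $j$, so that for large $j$ every $S\in\prod B_i$ satisfies
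$$\operatorname{rad}g(S)\ge(1-\varepsilon)M_l,\qquad C(S)\le(1+\delta/4)s_l .$$
Take $n=\lfloor\log j/((1+\delta/2)s_l)\rfloor$, which lies in $[8^j/4,8^j]$. Then $nC(S)/\log j$ is bounded by a constant less than one, so Lemma 2.1(b) gives the first part of (2.8).

Also $\log\log n\sim\log j$, so $t_n\le s_{l+1}$ for large $j$. Thus $R(\tau_i,t_n)\le M_{l+1}\le(1+\varepsilon)M_l$. Since $(1-2\varepsilon)(1+\varepsilon)<1-\varepsilon$, the second part follows.

*Step 2: weights.* For each large $j$ choose a maximal $6Nr$-separated set $\{\theta_a\}$ in $V$; it is finite. The balls $B(\theta_a,3Nr)$ are disjoint and lie in $V'$, while the balls $B(\theta_a,6Nr)$ cover $V$. Step 1 supplies integers $n_a$ and balls $B_{a,i}$. Let $\pi_{a,i}$ be $\pi$ conditioned on $B_{a,i}$. By (H1),
$$m_a:=\min_i\pi(B_{a,i})\ge c_0\,\pi(B(\theta_a,6Nr)), \tag{2.10}$$
where $c_0>0$ does not depend on $a$ or $j$. Also $\sum_am_a\le\pi(V')$.

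For $S\in\prod_iB_{a,i}$, let $q_S=\min_i p_{\tau_i}^{n_a}/\Lambda_{n_a}(S)$. This is a probability density. Define
$$Z_j(\theta,x)=\frac1j\sum_{a,i}\frac{m_a1\{\theta\in B_{a,i}\}}{\pi(B_{a,i})}\int\frac{q_S(x)}{p_\theta^{n_a}(x)}\prod_{l\ne i}\pi_{a,l}(d\tau_l),$$
where $\tau_i=\theta$ inside the integral and $0/0=0$.

For each $\theta$ at most one $a$ contributes, so $Z_j(\theta,\cdot)$ is a symmetric function of $x_1,\dots,x_{n_a}$. By (2.8), $0\le Z_j\le k$. Moreover $E_\theta Z_j=\nu_j(\theta)/j$, where $0\le\nu_j\le k$.

Suppose $F(\theta,x)$ is bounded and measurable, and depends on $x$ only through $x_1,\dots,x_{n_a}$ when $\theta\in B(\theta_a,3Nr)$. Fubini's theorem gives
$$\int Z_jF\,d\Pi=\frac1j\sum_am_a\int\Big[\int\sum_{i=1}^kF(\tau_i,x)\,q_S(x)\Big]\prod_l\pi_{a,l}(d\tau_l). \tag{2.11}$$

*Step 3: averaging over $j$.* Start all sums at a fixed large index, and put
$$H_J=\sum_{j\le J}\frac1j,\qquad\bar Z_J=\frac1{H_J}\sum_{j\le J}Z_j .$$
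For fixed $\theta$, the sample sizes at least double from one $j$ to the next, and $\operatorname{Var}_\theta Z_j\le k^2/j$. By (2.4), $\operatorname{Var}_\theta\bar Z_J\le6k^2/H_J\to0$. The functions $E_\theta\bar Z_J$ take values in $[0,k]$. Along a subsequence, therefore, $\bar Z_J$ converges weakly in $L^2(\Pi)$ to a function $\nu(\theta)\ge0$ that does not depend on $x$.

Let $\varphi\ge0$ be bounded and Lipschitz on $\Theta$. By (2.10) and (2.11),
$$\int\varphi\nu_j\,d\pi\ge c_0\int_V\varphi\,d\pi-O(r_j).$$
Hence $\nu\ge c_0$ almost everywhere on $V$.

Now let $E$ be an event depending on finitely many observations. For $\theta\in B(\theta_a,3Nr)$ put
$$F(\theta,x)=\varphi(\theta)1_E(x)\,1\{\|T_{n_a}-g(\theta)\|\le(1-2\varepsilon)R(\theta,t_{n_a})\}.$$
For large $j$, this is at least $\varphi1_E1_\Gamma$ and (2.11) applies. By (2.8), the last indicator equals one for at most $k-1$ of the points $\tau_i$. The values $\varphi(\tau_i)$ differ by $O(r_j)$. Consequently
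$$\int Z_j\varphi1_E1_\Gamma\,d\Pi\le\Big(1-\frac1k\Big)\int Z_j\varphi1_E\,d\Pi+O(r_j/j).$$
Sum over $j$, divide by $H_J$, and pass to the weak limit:
$$\int\varphi1_E1_\Gamma\,\nu\,d\Pi\le\Big(1-\frac1k\Big)\int\varphi1_E\,\nu\,d\Pi .$$
By regularity of finite Borel measures, $\varphi$ may be replaced by the indicator of a Borel set. By the monotone class theorem, $\varphi1_E$ may then be replaced by the indicator of any measurable set of pairs $(\theta,x)$. Taking that set to be $\Gamma$ gives $\int_\Gamma\nu\,d\Pi=0$. Since $\nu\ge c_0$ on $V$, the proof is complete. ∎

*Proof of Corollary 2.1.* Locally uniformly, $B(\theta,r)$ lies between two Euclidean balls with radii of order $r^{2/\beta}$, and $\omega(\theta,r)$ has the same order. This gives (H1) and (H2).

Concave functions that converge pointwise on the open simplex converge uniformly on $\mathcal W_\varepsilon$. By (2.6), therefore, $s^{-\beta}C(\theta+su)\to\gamma_\theta(u)$. Lemma 2.2(a) makes this convergence locally uniform in $u$. The limit is homogeneous of degree $\beta$.

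By (2.5), the tuples in (2.2) have the form $\theta+t^{1/\beta}u$ with $u$ bounded. It follows that $R(\theta,t)\sim\rho(\theta)t^{1/\beta}$, and Theorem 2.1 applies. ∎

*Proof of Corollary 2.2.* Prékopa's theorem [20] states that marginals of log-concave functions are log-concave. Thus $-\log\int\prod f(x-u_i)^{w_i}dx$ is convex in $(u_i)$, and it vanishes at zero. Hence $C(\lambda S)\le\lambda C(S)$ and $R(\lambda t)\ge\lambda R(t)$ for $0<\lambda\le1$. In particular, $R(t_n)\sim R(n^{-1}\log\log n)$ whenever $t_n\sim n^{-1}\log\log n$.

For small $r$, the ball $B(0,r)$ is bounded and has nonempty interior. The same convexity, for two equal weights, gives $B(0,2r)\subset5B(0,r)$. Translation invariance and the triangle inequality give $2B(0,r/2)\subset B(0,r)$. These inclusions imply (H1) and (H2) with Lebesgue measure, so Theorem 2.1 applies. ∎

## 3. Applications to multivariate location and scatter

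Consider the elliptical densities on $R^m$,
$$p_\theta(x)=|\Sigma|^{-1/2}f_0\big(|\Sigma^{-1/2}(x-\mu)|\big),\qquad\theta=(\mu,\Sigma),$$
where $\mu$ and the positive definite matrix $\Sigma$ are both unknown. Here $|\cdot|$ is the Euclidean norm of a vector or the determinant of a matrix.

Suppose that the known function $f_0$ jumps from $a\ge0$ to $b\ge0$ at radius one, with $a\ne b$. More precisely, assume
$$\sqrt{f_0(y)}=v(y)+(\sqrt a-\sqrt b)1\{y\le1\},\qquad\int_0^\infty(1+y^2)v'(y)^2y^{m-1}dy<\infty, \tag{3.1}$$
where $v$ is Lipschitz and $v(1)=\sqrt b$. Truncated normal distributions and uniform distributions on ellipsoids are examples. The LIL of [12] for M- and S-estimators has rate $(n^{-1}\log\log n)^{1/2}$. In these models the optimal rate is the square of that.

Let $\kappa_m$ be the volume of the unit ball in $R^m$, with $\kappa_0=1$. Put
$$\chi(z)=za+(1-z)b-a^zb^{1-z}\quad(0<z<1),\qquad\chi(0)=\chi(1)=0,\qquad\chi^*=\sup\chi .$$

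**Theorem 3.1.** *Under* (3.1), *Corollary 2.1 applies with $\beta=1$.*

(a) *For $g=e'\mu$, with $e\ne0$, the optimal constant is*
$$\frac{(e'\Sigma e)^{1/2}}{2\kappa_{m-1}(\sqrt a-\sqrt b)^2}.$$

(b) *For $g=\log|\Sigma|$, the optimal constant is $1/(\kappa_m\chi^*)$.*

(c) *For the uniform distribution on an unknown ellipse in the plane, the constant in* (a) *is $(\pi/4)(e'\Sigma e)^{1/2}$. Nevertheless, for every estimator of $\mu$ and almost every $(\mu,\Sigma)$,*
$$\limsup_{n\to\infty}\frac{n\,|\Sigma^{-1/2}(T_n-\mu)|}{\log\log n}\ge\frac{4\pi}{9\sqrt3}>\frac\pi4\quad\text{a.s.}$$

In the setting of (c), then, no single estimator of the center is optimal in all directions on a set of parameters of positive measure. The proof also shows that pairs do not suffice in (2.2).

*Proof.* The Hellinger and Euclidean topologies agree, by the convergence of types theorem. By affine invariance we may work at $\theta=(0,I)$. For a small perturbation $u=(\zeta,B)$, the ellipsoid $E_u$ on whose boundary $p_{\theta+u}$ jumps has radial function $1+q_u(\xi)+O(|u|^2)$, where
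$$q_u(\xi)=\zeta'\xi+\tfrac12\xi'B\xi,\qquad|\xi|=1 .$$
By (3.1), the continuous part of $\sqrt{p_\theta}$ is locally Lipschitz in $\theta$ as a map into $L^2$. Hence
$$\sqrt{p_{\theta+u}(x)}=v(|x|)+(\sqrt a-\sqrt b)1_{E_u}(x)+O(|u|)\quad\text{in }L^2 . \tag{3.2}$$
Let $d\xi$ denote surface measure. Since $\int|q_u|\,d\xi$ is a norm in $u$, the quantity $h^2(\theta,\theta+u)$ has exact order $|u|$. Affine invariance makes this locally uniform in $\theta$.

To compute $\gamma_w=\gamma_{\theta,w}$, apply (2.7) in both directions. It allows us to replace each root density by the positive part of the main term in (3.2). The integrand $\Delta_w$ then vanishes unless $x$ belongs to some but not all of the ellipsoids. On that shell, each density is $a+o(1)$ or $b+o(1)$. The substitution $x=(1+sy)\xi$ gives
$$\gamma_w(u_1,\dots,u_k)=\int\!\!\int_{-\infty}^\infty\chi\Big(\sum_iw_i1\{y<q_{u_i}(\xi)\}\Big)\,dy\,d\xi . \tag{3.3}$$
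This verifies the hypotheses of Corollary 2.1.

Formula (3.3) is unchanged by a common shift of the $u_i$. For real $g$ the radius is half the diameter, so pairs suffice in (2.3). For a pair,
$$\gamma(0,u)=\sup_{0<z<1}\Big\{\chi(z)\int q_u^+\,d\xi+\chi(1-z)\int q_u^-\,d\xi\Big\}.$$
Take $z=1/2$ and pair $\xi$ with $-\xi$. This gives
$$\gamma(0,u)\ge\chi(\tfrac12)\int|\zeta'\xi|\,d\xi=\kappa_{m-1}(\sqrt a-\sqrt b)^2|\zeta| .$$
Equality holds when $B=0$, by concavity of $\chi$. This proves (a). Similarly,
$$\gamma(0,u)\ge\chi^*\Big|\int q_u\,d\xi\Big|=\tfrac12\chi^*\kappa_m|\operatorname{tr}B|,$$
with equality when $\zeta=0$ and $B$ is a multiple of $I$. This proves (b).

For (c) we have $a=1/\pi$ and $b=0$. Let $\zeta_1,\zeta_2,\zeta_3$ be unit vectors with sum zero, and put $u_i=(\zeta_i,\,2\zeta_i\zeta_i'-I)$. The $\zeta_i$ have Euclidean radius one. With $y_i=\zeta_i'\xi$, we have $q_{u_i}=y_i+y_i^2-\frac12$, which has integral zero. For distinct $i,j,l$,
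$$q_{u_i}-q_{u_j}=(y_i-y_j)(1-y_l).$$
Thus the smallest $q_{u_i}$ corresponds to the smallest $y_i$. For every $w$, (3.3) becomes
$$\gamma_w=\frac1\pi\int\Big(\sum_iw_iq_{u_i}-\min_iq_{u_i}\Big)d\xi=\frac3\pi\int_{-\pi/3}^{\pi/3}\Big(\cos\phi-\frac12\cos2\phi\Big)d\phi=\frac{9\sqrt3}{4\pi}.$$
At $(\mu,\Sigma)$, the optimal constant for the norm $|\Sigma^{-1/2}\cdot|$ is therefore at least $4\pi/(9\sqrt3)$. Apply Corollary 2.1 to the norms $|\Sigma_0^{-1/2}\cdot|$, with $\Sigma_0$ in a countable dense set, and let $\Sigma_0\to\Sigma$. ∎

We finish by comparing maximum likelihood with the optimum. Since the likelihood is discontinuous, we allow any estimator whose log-likelihood is within a fixed constant of the supremum.

**Theorem 3.2.** *Let $p_\theta(x)=f(x-\theta)$ on the line. Suppose that $\log f=\ell+\lambda1_{[0,\infty)}$, where $\lambda\ne0$ and $\ell$ has a bounded Lipschitz derivative. Define $\chi^*$ using $a=f(0+)$ and $b=f(0-)$. Then Corollary 2.1 applies with $\beta=1$, and the optimal constant for $\theta$ is $1/(2\chi^*)$. For every $\theta$, every maximum likelihood estimator satisfies*
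$$\limsup_{n\to\infty}\frac{n|\hat\theta_n-\theta|}{\log\log n}\ge\frac1{\chi^*}\quad\text{a.s.}$$

*Proof.* The function $\sqrt f$ is a step function plus a Lipschitz function with square integrable derivative. The calculation leading to (3.3), now with a single boundary point, gives $\gamma(0,u)=\chi^*|u|$. This proves the first assertion.

For the second, take $\theta=0$, $L=\log\log n$ and $t=L/n$. Let
$$F_n(y)=\frac1L\sum_{i\le n}\big(1\{x_i<ty\}-1\{x_i<0\}\big).$$
We have $E\ell'(x_1)=b-a$. Taylor's formula and the strong law give, almost surely and uniformly for bounded $y$,
$$\frac1L\sum_{i\le n}\log\frac{f(x_i-ty)}{f(x_i)}=(a-b)y-\lambda F_n(y)+o(1). \tag{3.4}$$

Put $J(z)=a-z+z\log(z/a)$ and $z_0=(a-b)/\lambda$. Maximizing $\chi$ shows that $J(z_0)=\chi^*$. Fix $0<y_0<1/\chi^*$, and choose $z>0$ near $z_0$ with $a-b-\lambda z>0$ and $y_0J(z)<1$. Let $F(y)=zy$ for $y\ge0$ and $F(y)=by$ for $y<0$. Since $a-b-\lambda b>0$, the function $(a-b)y-\lambda F(y)$ is strictly increasing.

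For $\eta>0$ let $E_n$ be the event that $|F_n-F|\le\eta$ on $[-y_0,y_0]$. By Stirling's formula, the interval $[0,ty_0)$ contains exactly $\lfloor zy_0L\rfloor$ observations with probability $\exp\{-(y_0J(z)+o(1))L\}$. Given this count, $E_n$ has probability tending to one, by the law of large numbers and the monotonicity of $F_n$. Hence $\sum_jP(E_{2^j})=\infty$.

The events $E_n$ are symmetric in the observations. By (2.4) and Chebyshev's inequality, infinitely many $E_{2^j}$ occur almost surely.

Fix $0<\varepsilon<y_0$ and take $\eta$ small. For large $n$ on $E_n$, (3.4) shows that the log-likelihood at $ty_0$ exceeds all its values on $[-ty_0,t(y_0-\varepsilon)]$ by a positive multiple of $L$. Thus $|\hat\theta_n|\ge t(y_0-\varepsilon)$ infinitely often. Let $\varepsilon\downarrow0$ and $y_0\uparrow1/\chi^*$. ∎
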